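# A sharp transition for the class of Sobolev tests on hyperspheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taken together, the Sobolev statistics of $n$ points on $\mathbb S^d$ carry the same information as the unordered list of pairwise inner products. We show that this list undergoes a transition between $n=d+1$ and $n=d+2$. For $3\le n\le d+1$, its total variation distance from an independent sample (*i*) is of exact order $d^{-1/2}$ under uniformity and (*ii*) tends to zero under all nearly centered alternatives with density at most $\exp(d^{1/5})$. For $n\ge d+2$, the distance equals one, and the list determines the data up to an orthogonal transformation and a relabeling. For $n\le d+1$, we deduce the asymptotic power envelope of all tests built from Sobolev statistics, with no symmetry assumption on the alternative. Against some alternatives, one additional observation raises this envelope from the nominal level to one.

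## 1 Introduction

Most tests of uniformity for a sample $X_1,\ldots,X_n$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ are computed from the $N:=\binom n2$ inner products $X_i^\top X_j$. The Sobolev tests of Beran (1968) and Giné (1975), which include those of Rayleigh and Bingham, use the sums
$$\sum_{i<j}\psi(X_i^\top X_j),\tag{1}$$
where $\psi$ has nonnegative Gegenbauer coefficients. Data-driven Sobolev tests (Jupp, 2008) and the packing test (Cai, Fan and Jiang, 2013) are functions of the family of all such sums.

In high dimensions, this family has been studied a few members at a time. Paindaveine and Verdebout (2016) and Cutting, Paindaveine and Verdebout (2017, 2022) treated the Rayleigh and Bingham tests, and Pham (2026) studied the power of the packing test. Jiang and Pham (2025a) showed that these three statistics are asymptotically independent. Jiang and Pham (2025b) showed that the Kolmogorov–Smirnov statistic of the inner products has the same null limit as for independent data. Ebner, García-Portugués and Verdebout (2025) proved a central limit theorem for (1) under moment conditions on $\psi$ and computed its power against von Mises–Fisher alternatives. They asked for the detection thresholds of Sobolev tests against general rotationally symmetric alternatives.

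We approximate the law of the entire family in total variation, and use this to determine what the family can detect. When $n\le d+1$, the unordered inner products are asymptotically indistinguishable from $N$ independent variables, under uniformity and under a large nonparametric class of alternatives. No condition on the kernels, or on the way they are combined, is needed. The approximation holds at its full rate when $n=d+1$ and fails completely when $n=d+2$.

If each inner product keeps its label $(i,j)$, approximate independence requires $n^3/d\to0$. This is the transition for Wishart matrices found by Jiang and Li (2015) and Bubeck, Ding, Eldan and Rácz (2016); see Mao and Wee (2026) for the sphere and Brennan, Bresler and Huang (2021) for subsets of entries. Removing the labels thus moves the threshold from $n\asymp d^{1/3}$ to exactly $n=d+1$. The reconstruction statement above the threshold is a spherical analogue of a theorem of Boutin and Kemper (2004). Our main contribution is the behavior below it.

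We expose the points one at a time, as Bubeck and Ganguly (2018) do for labeled matrices, and write the resulting second moment as a sum over permutations of products of traces. Related identities underlie the work of Han and Niles-Weed (2024) on randomly permuted independent variables. Alternatives are handled by hypercontractive estimates for sections of the sphere, an idea of Klartag and Regev (2011).

Section 2 states the approximation theorems, Section 3 applies them to testing, and Section 4 discusses their scope. Appendix A contains the proofs and Appendix B the auxiliary results.

## 2 Main results

### 2.1 General setup

Let $d\ge2$ and $n\ge3$. The observations are independent, with density $f$ with respect to the uniform probability measure on $\mathbb S^d$. The null hypothesis is $f\equiv1$. Let $q$ be the Lebesgue density of $X_1^\top X_2$. Under the null, $q$ equals
$$\mu(u)=\mu_d(u):=c_d(1-u^2)^{d/2-1},\qquad |u|<1.$$

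Let $R_k$ be the Gegenbauer polynomial of degree $k$ and index $(d-1)/2$, normalized by $R_k(1)=1$. Let $d_k$ be the dimension of the space of spherical harmonics of degree $k$. The functions $\phi_k:=\sqrt{d_k}R_k$ form an orthonormal basis of $L^2(\mu)$, and $\phi_1(u)=\sqrt{d+1}\,u$. The standardized Sobolev statistic of degree $k$ is
$$T_k:=N^{-1/2}\sum_{i<j}\phi_k(X_i^\top X_j).$$
Thus $T_1$ and $T_2$ are the Rayleigh and Bingham statistics.

Let $W$ be the vector of the $N$ inner products in increasing order. Every sum (1) is a function of $W$. Conversely, $T_1,\ldots,T_N$ determine the first $N$ power sums of $W$, and hence $W$. We therefore call a test *Sobolev-based* if it is a measurable function of $W$.

Write $\mathcal W_f$ for the law of $W$, and $\mathcal I_f$ for the law of the order statistics of $N$ independent variables with density $q$. We study
$$\Delta_{n,d}(f):=\sup_B|\mathcal W_f(B)-\mathcal I_f(B)|.$$
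Throughout, $C$ and $c$ are positive absolute constants whose values may change. For a vector $u$, we write $e_j(u)$ for the $j$th elementary symmetric polynomial in $\phi_1(u_1),\phi_1(u_2),\ldots$.

### 2.2 Null behavior

**Theorem 2.1.** *Let $V$ have $N$ independent coordinates with density $\mu$. Uniformly in $3\le n\le d+1$,*
$$\Delta_{n,d}(1)=\frac{\binom n3}{2\sqrt{d+1}\,\binom N3}\,\mathrm E|e_3(V)|+O(d^{-2/3}).\tag{2}$$
*In particular, $cd^{-1/2}\le\Delta_{n,d}(1)\le Cd^{-1/2}$ for all large $d$. If $n\to\infty$ with $n\le d+1$, then*
$$\sqrt d\,\Delta_{n,d}(1)\to\frac{1+4e^{-3/2}}{3\sqrt\pi}\approx0.356.$$

The same constant governs the total variation distance between a standardized $\chi^2_{d+1}$ law and the normal law. The leading departure from independence thus corresponds to the skewness of the Rayleigh statistic.

### 2.3 Non-null behavior

Under an alternative, the inner products are in general not even pairwise independent. The approximation nevertheless persists.

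**Theorem 2.2.** *If $n\le d+1$, $f\le\exp(d^{1/5})$ and $n\|\mathrm EX_1\|^2\le d^{-2/5}$, then*
$$\Delta_{n,d}(f)\le Cd^{-1/25}.$$

No smoothness, symmetry or contiguity is assumed, and the exponents have not been optimized. The restriction on the mean is harmless for testing: the proof of Theorem 3.1 shows that the Rayleigh test is consistent when only this restriction fails.

### 2.4 Behavior above the threshold

**Theorem 2.3.** *Let $n\ge d+2$ and let $f$ be any density. Then $\Delta_{n,d}(f)=1$. Moreover, almost surely, every symmetric matrix of rank at most $d+1$ with unit diagonal, whose entries above the diagonal are a rearrangement of $W$, is the Gram matrix of a relabeling of the sample.*

Consequently, for $n\ge d+2$, every test that is invariant under orthogonal transformations and relabelings agrees almost surely with a Sobolev-based test. Theorem 2.3 relies on the exact values of the inner products. For grouped values, the null approximation extends far beyond the threshold.

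**Proposition 2.4.** *Fix a partition of $[-1,1]$ into $K$ Borel sets, with $K\log n\le cd$. Under uniformity, the vector of counts of the inner products in these sets is within total variation distance $Cd^{-1/2}\log n$ of the multinomial vector with $N$ trials and the same means.*

## 3 Applications to testing problems

### 3.1 The power envelope

Let $f_k$ be the harmonic component of $f$ of degree $k$, and set
$$\tau_k:=\mathrm E[T_k]=\sqrt{N/d_k}\,\|f_k\|_2^2,\qquad \tau:=(\tau_1^2+\tau_2^2+\tau_3^2)^{1/2}.$$
In particular,
$$\tau_1=\sqrt{N(d+1)}\,\|\mathrm EX_1\|^2,\qquad \tau_2=\frac{d+1}{d}\sqrt{Nd_2}\,\Big\|\mathrm E[X_1X_1^\top]-\frac{I_{d+1}}{d+1}\Big\|_{\mathrm F}^2.$$
Let $\Phi$ be the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$, for $0<\alpha<1$.

**Theorem 3.1.** *Let $n\to\infty$ with $n\le d+1$. Consider any sequence of densities $f\le\exp(d^{1/5})$ such that $\tau\to\tau_*\in[0,\infty]$. Every sequence of Sobolev-based tests $\varphi_n$ of asymptotic level $\alpha$ satisfies*
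$$\limsup_{n\to\infty}\mathrm E_f[\varphi_n]\le1-\Phi(z_\alpha-\tau_*).$$
*If $\tau_*>0$, the Sobolev test that rejects when $\tau_1T_1+\tau_2T_2+\tau_3T_3>z_\alpha\tau$ has asymptotic level $\alpha$ and attains the bound.*

In this range, a consistent Sobolev-based test therefore exists if and only if $\tau\to\infty$. Data-driven weights, combinations of $p$-values and extreme inner products cannot raise the envelope.

If $\log\|f\|_\infty=o(d^{1/6})$, then $\tau_3\to0$ by Lemma B.2(*i*), so a combination of the Rayleigh and Bingham statistics is optimal. The theorem also covers alternatives within total variation distance $o(1/n)$ of admissible densities, with the $\tau_k$ computed from the latter.

### 3.2 The effect of one observation

**Corollary 3.2.** *There are uniformly bounded, rotationally symmetric densities on $\mathbb S^d$ such that, as $d\to\infty$:*

(*i*) *for $n=d+1$, every Sobolev-based test of asymptotic level $\alpha$ has asymptotic power at most $\alpha$;*

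(*ii*) *for $n=d+2$, some Sobolev-based test has size tending to zero and power tending to one.*

The invariant test constructed in the proof is consistent at both sample sizes. The additional observation is what makes it computable from the Sobolev statistics.

### 3.3 Spherical and rotational symmetry

For a spherically symmetric law on $\mathbb R^{d+1}\setminus\{0\}$, the directions are uniform and independent of the radii. By Theorem 2.1, any test based on the radii and on the Sobolev statistics of the directions can be calibrated by replacing the inner products with independent draws from $\mu$. For $n\le d+1$, the error in size is at most $Cd^{-1/2}$. For rotational symmetry about a known axis, the same holds for the multivariate signs on $\mathbb S^{d-1}$ when $n\le d$.

## 4 Discussion

For $n\le d+1$ and the alternatives of Theorem 2.2, inference from Sobolev statistics is asymptotically a one-dimensional problem with $N$ independent observations. For $n\ge d+2$, these statistics retain all invariant information.

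Two questions remain open. The first is the numerical precision at which independence breaks down when $n\ge d+2$. Proposition 2.4 gives only a lower bound on it, and the reconstruction in Theorem 2.3 uses exact values and exhaustive enumeration. The second is how far the density bound in Theorem 2.2 can be relaxed. This matters when $n$ is a small power of $d$, since detectable alternatives may then have much larger densities.

## Appendix A. Main proofs

In all estimates we may assume that $d$ is large. Put $L:=d^{1/5}$ and $t_0:=d^{1/4}$. Norms $\|\cdot\|_t$ refer to the uniform measure for functions on a sphere, and to $q^{\otimes m}$ for functions on $[-1,1]^m$. For a random variable, $\|Z\|_{\mathrm P,t}:=(\mathrm E|Z|^t)^{1/t}$. The average of $f$ over $\{x:x^\top y=u\}$ is denoted by $M_uf(y)$.

### A.1 Steps common to Theorems 2.1 and 2.2

Let $f$ satisfy the assumptions of Theorem 2.2, as $f\equiv1$ does. Its Poisson integrals $\sum_kr^kf_k$, $0<r<1$, satisfy them too, and converge to $f$ in $L^1$ as $r\to1$. Since $\Delta_{n,d}$ is continuous in $L^1$, we may assume that $f$ is positive and continuous. If $Y$ has density $f$, then
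$$\|h(Y)\|_{\mathrm P,t}\le e\|h\|_t\qquad\text{for }t\ge L.\tag{A.1}$$

*Adding one point at a time.* Let $H_m$ be the law of the sorted list formed by the inner products among $X_1,\ldots,X_m$ and $N_m:=N-\binom m2$ independent draws from $q$. Then $H_1=\mathcal I_f$ and $H_n=\mathcal W_f$. Fix $1\le m<n$, so that $m\le d$, and note that
$$\theta_m:=m/N_m\le1/(n-m).$$

Write $\mathbf X:=(X_1,\ldots,X_m)$, $Y:=X_{m+1}$ and $U:=(X_i^\top Y)_{i\le m}$. Let $\lambda$ be the conditional Lebesgue density of $U$ given $\mathbf X$, and define
$$\ell(u):=\frac1{m!}\sum_{\pi}\frac{\lambda(\pi u)}{\prod_iq(u_i)},$$
where $\pi$ runs over the permutations of the $m$ coordinates.

For a symmetric function $g$ of $m$ variables, let $\mathcal Dg(u_1,\ldots,u_{N_m})$ be the average of $g$ over all $m$-subsets of the coordinates. Given $\mathbf X$, passing from $H_m$ to $H_{m+1}$ amounts to giving the last $N_m$ entries the density $\mathcal D\ell$ with respect to $q^{\otimes N_m}$. Hence
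$$\Delta_{n,d}(f)\le\frac12\sum_{m=1}^{n-1}\mathrm E\|\mathcal D(\ell-1)\|_1.\tag{A.2}$$

*Projections on one direction.* The density of $X_1^\top y$ is $q_y(u):=\mu(u)M_uf(y)$, and $q=\mathrm E[q_Y]$. Let $J:=[-2d^{-2/5},2d^{-2/5}]$. By (B.3),
$$\int_{J^c}\sup_yq_y(u)\,\mathrm du\le2e^{-L}.\tag{A.3}$$
Put $\varepsilon:=n^{-1/2}d^{-1/10}$. Apply Lemma B.2(*ii*) with $(t,j)=(t_0,1)$ and $(t,j)=(L,2)$, and use (A.1) and $\|f_1\|_L\le\sqrt{L(d+1)}\,\|\mathrm EX_1\|$. For $u\in J$, this gives
$$\|M_uf(Y)-1\|_{\mathrm P,t_0}\le Cd^{-7/40},\qquad \|M_uf(Y)-1\|_{\mathrm P,L}\le C(1+du^2)\varepsilon.\tag{A.4}$$
In particular, $\mu/2\le q\le2\mu$ on $J$. Therefore $\xi(y,u):=q_y(u)/q(u)-1$ satisfies
$$\|\xi(Y,u)\|_{\mathrm P,L}\le C(1+du^2)\varepsilon\ \text{ on }J,\qquad \int_{-1}^1\mathrm E[\xi(Y,u)^2]\,q(u)\,\mathrm du\le C\varepsilon^2.\tag{A.5}$$
For the integral over $J^c$, we used (A.3) and $\mathrm E[q_Y^2]/q\le\sup_yq_y$.

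*Truncation.* Let $J_y:=\{u\in J:1/2\le M_uf(y)\le2\}$. Set $\eta:=0$ for Theorem 2.1 and $\eta:=d^{-1/12}$ for Theorem 2.2. For a large absolute constant $C_1$, let $\mathcal E$ be the event that
$$\text{(a) } U\in J_Y^m,\qquad\text{(b) }\prod_i\frac{q_Y(U_i)}{q(U_i)}\le e^\eta,\qquad\text{(c) }\lambda(U)\le C_1^dd^{m/2}.$$
We claim that $\mathrm P(\mathcal E^c)\le Cd^{-20}$.

For (a), note that given $Y$ the $U_i$ are independent with density $q_Y$. Thus
$$\mathrm P(U_i\in J\setminus J_Y)=\int_J\mu(u)\,\mathrm E\big[M_uf(Y)1_{\{u\notin J_Y\}}\big]\,\mathrm du.$$
This is at most $e^{-t_0}$, by (A.4) and the Cauchy–Schwarz and Markov inequalities. The event $U_i\notin J$ is covered by (A.3).

Condition (b) always holds if $f\equiv1$. Otherwise, let $\xi_i:=\xi(Y,U_i)1_J(U_i)$ and $t:=1200$. By (A.5), $\|\xi_i\|_{\mathrm P,t}\le C\varepsilon$. By (A.3) and (A.5), the conditional mean
$$\mathrm E[\xi_i\mid Y]=\int_J\xi(Y,\cdot)^2q+\int_J(q_Y-q)$$
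has norm at most $C\varepsilon^2$. The Marcinkiewicz–Zygmund inequality, applied given $Y$, yields
$$\Big\|\sum_i\xi_i\Big\|_{\mathrm P,t}\le C(\sqrt m\,\varepsilon+m\varepsilon^2)\le Cd^{-1/10}.$$
Hence $\mathrm P(\sum_i\xi_i>\eta)\le Cd^{-20}$. Outside this event, (a) implies (b).

For (c), let $G$ be the Gram matrix of $\mathbf X$. In the notation of (B.4), $1-U^\top G^{-1}U=(\mathrm{Vol}_{m+1}/\mathrm{Vol}_m)^2$. Since $m\le d$, the exponent in (B.4) is at least $-1/2$, and so $\lambda(U)\le e^Ld^{m/2}/\mathrm{Vol}_{m+1}$. Lemma B.3(*i*) with $a=1/2$ and Markov's inequality complete the proof of the claim.

Let $\tilde\lambda$ be the density of $B\mapsto\mathrm P(U\in B,\mathcal E\mid\mathbf X)$, and define $\tilde\ell$ from $\tilde\lambda$ as $\ell$ was defined from $\lambda$. Then
$$\mathrm E\|\ell-\tilde\ell\|_1\le Cd^{-20}\tag{A.6}$$
and
$$\mathrm E\|\tilde\ell\|_2^2=\frac1{m!}\sum_\pi a(\pi),\qquad a(\pi):=\mathrm E\int\frac{\tilde\lambda(u)\tilde\lambda(\pi u)}{\prod_iq(u_i)}\,\mathrm du.$$
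We split this sum according to the number $\kappa(\pi)$ of cycles of $\pi$.

*Permutations with many cycles.* By (c), $\tilde\lambda\le C_1^dd^{m/2}$. By (a) and (b), $\mathrm E\tilde\lambda(u)\le e^\eta1_{J^m}(u)\prod_iq(u_i)$. Therefore
$$a(\pi)\le e^\eta C_1^dd^{m/2}|J|^m\le C^dd^{d/10}.$$
By (B.5) with $x=d$, the proportion of permutations with $\kappa(\pi)>d/4$ is at most $4^dd^{-d/4}$. Their total contribution is at most $e^{-d}$.

*Permutations with few cycles.* Let $Y'$ be an independent copy of $Y$. For $y\ne\pm y'$, let $p_{y,y'}$ be the density of $(X_1^\top y,X_1^\top y')$. Define the random kernel
$$A(u,v):=\frac{p_{Y,Y'}(u,v)}{\sqrt{q_Y(u)q_{Y'}(v)}}\,1_{J_Y}(u)1_{J_{Y'}}(v).$$
By the Cauchy–Schwarz inequality, its operator norm on $L^2(\mathrm du)$ is at most one.

Take nested finite partitions of $[-1,1]$ into intervals, indexed by $r$, with mesh tending to zero and with the endpoints of $J$ among the breakpoints. Let $A_r$ be the matrix with entries $(|I||I'|)^{-1/2}\int_{I\times I'}A$, where $I,I'$ are intervals of the $r$th partition. It represents the compression of $A$ to the corresponding step functions.

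Let $F$ be the density of the finite measure
$$B\mapsto\mathrm E\Big[1_{\{U\in B\}}\prod_i1_{J_Y}(U_i)\,q_Y(U_i)^{-1/2}\,\Big|\,\mathbf X\Big].$$
By (a) and (b), $\tilde\lambda(u)\prod_iq(u_i)^{-1/2}\le e^{\eta/2}F(u)$. The averages $F_r$ of $F$ over the product cells converge to $F$ almost everywhere, by martingale convergence. Write the two factors below as expectations over $Y$ and $Y'$, and integrate out the independent $X_i$ first. This gives
$$\mathrm E\int F_r(u)F_r(\pi u)\,\mathrm du=\mathrm E\sum_{I_1,\ldots,I_m}\prod_i(A_r)_{I_i,I_{\pi(i)}}=\mathrm E\prod_{\mathfrak c}\operatorname{tr}A_r^{|\mathfrak c|},$$
where $\mathfrak c$ runs over the cycles of $\pi$. By Fatou's lemma,
$$\mathrm E\|\tilde\ell\|_2^2\le e^{-d}+e^\eta\liminf_{r\to\infty}\mathrm E[\Sigma_r],\qquad \Sigma_r:=\frac1{m!}\sum_{\kappa(\pi)\le d/4}\prod_{\mathfrak c}\operatorname{tr}A_r^{|\mathfrak c|}.\tag{A.7}$$
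All these traces are nonnegative.

Rare events contribute little to $\Sigma_r$. Suppose that all the traces are at most $Z$, where $\|Z\|_{\mathrm P,d/4}\le z$ and $z\ge1$. Suppose also that $\mathrm P(B)\le e^{-b}$ with $0\le b\le d$. For $\kappa\le d/4$, Hölder's inequality gives $\mathrm E[1_BZ^\kappa]\le z^\kappa e^{-b(1-4\kappa/d)}\le e^{-b}(e^4z)^\kappa$. By (B.5),
$$\mathrm E[1_B\Sigma_r]\le\exp(-b+Cz\log d).\tag{A.8}$$

### A.2 Proof of Theorem 2.1

*The second moment.* Let $f\equiv1$ and $\rho:=Y^\top Y'$. Removing the indicators from $A$ gives a kernel $\bar A$, and can only increase the traces in (A.7). By (B.2), $\bar A$ has eigenfunctions $\sqrt\mu\,\phi_k$ and eigenvalues $R_k(\rho)$.

By Lemma B.1, the trace norm $Z$ of $\bar A$ is at most $C/(1-\rho^2)$. Since $\rho$ has density $\mu$, we have $\|Z\|_{\mathrm P,d/4}\le C$. The traces $\operatorname{tr}\bar A_r^j$ are at most $Z$ and converge to $\sum_kR_k(\rho)^j$, which is therefore nonnegative.

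Put $\beta:=|\rho|+d^{-1/2}$. By Lemma B.1, there is an absolute constant $\rho_0>0$ such that, for $|\rho|\le\rho_0$,
$$\sum_{k\ge1}|R_k(\rho)|\le\frac12,\qquad \sum_{k\ge j}|R_k(\rho)|\le C\beta^j\quad(j\le4).\tag{A.9}$$
By (B.3) and (A.8), the event $|\rho|>\rho_0$ contributes at most $e^{-cd}$ to (A.7). On its complement, we restore the omitted permutations and let $r\to\infty$, using dominated convergence. By (B.6), the limit is
$$\sum_{0\le k_1\le\cdots\le k_m}R_{k_1}(\rho)\cdots R_{k_m}(\rho).$$

The terms with $\sum_ik_i\ge4$ have total absolute value at most $C\beta^4$. This follows from (A.9), by treating separately the terms with at least four nonzero indices, those with some index at least four, and the finitely many others.

For $m\ge3$, the remaining terms are $1$, $R_1$, $R_2$, $R_1^2$, $R_3$, $R_1R_2$ and $R_1^3$. For $m=2$, the last one is absent. They are bounded by one, and only $1$ and $R_1^2$ have nonzero mean. Since $\mathrm E\beta^4\le Cd^{-2}$, we obtain
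$$\mathrm E\|\tilde\ell\|_2^2\le1+\frac1{d+1}+Cd^{-2},\qquad m\ge2.\tag{A.10}$$
For $m=1$, we have $\ell\equiv1$ and $H_2=H_1$.

*The leading term.* Let $S_m:=\sum_{i<j\le m}X_i^\top X_j$ and $\ell^*:=1+\binom m2^{-1}S_me_2$. As $\mathrm E[\phi_1(U_i)\phi_1(U_j)\mid\mathbf X]=X_i^\top X_j$,
$$\langle\ell,\ell^*\rangle=\|\ell^*\|_2^2=1+S_m^2\Big/\binom m2.$$
This quantity has mean $1+1/(d+1)$. Since $|\ell^*|\le d^3$, (A.6) and (A.10) give $\mathrm E\|\tilde\ell-\ell^*\|_2^2\le Cd^{-2}$. The one-dimensional marginals of $\ell-\ell^*$ vanish, so Lemma B.4 yields
$$\mathrm E\|\mathcal D(\ell-\ell^*)\|_1\le C\theta_m/d+Cd^{-19},\qquad \mathcal D\ell^*=1+\binom{N_m}2^{-1}S_me_2.$$

Identify laws of sorted vectors with exchangeable laws, which preserves total variation distances. Let $\mathcal W^{(m)}$ be the exchangeable law of the inner products among $X_1,\ldots,X_m$. Up to the error just bounded, $H_{m+1}-H_m$ is the symmetrization of the signed measure
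$$\frac{e_1(u')\,e_2(u'')}{\sqrt{d+1}\,\binom{N_m}2}\;\mathcal W^{(m)}(\mathrm du')\,\mu^{\otimes N_m}(\mathrm du'').\tag{A.11}$$
By the Cauchy–Schwarz inequality, its variation norm is at most $\theta_m/\sqrt d$. Summing over $m$ gives $\Delta_{n,d}(1)\le Cd^{-1/2}\log d$ for every $n\le d+1$.

Now replace $\mathcal W^{(m)}$ in (A.11) by $\mu^{\otimes\binom m2}$. Under both laws, $e_1$ has second moment $\binom m2$. By the Cauchy–Schwarz inequality again, the replacement costs at most $2\theta_m\{\Delta_{m,d}(1)/d\}^{1/2}$. By the preliminary bound, applied with $m$ in place of $n$, these costs sum to $O(d^{-3/4}\log^{3/2}d)$.

The symmetrization of $e_1(u')e_2(u'')/\binom{N_m}2$ is $\binom m2e_3(u)/\binom N3$, and $\sum_{m<n}\binom m2=\binom n3$. Hence $\mathcal W_1$ is within $O(d^{-2/3})$, in variation norm, of
$$\Big(1+\frac{\binom n3}{\sqrt{d+1}\,\binom N3}\,e_3\Big)\mu^{\otimes N}.$$
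This proves (2).

*Order and limit.* The variables $\phi_1(V_i)$ are symmetric, with unit variance and fourth moment at most $3$. Bonami's inequality (O'Donnell, 2014, Section 9.1) gives $\|e_3\|_4\le3^{3/2}\|e_3\|_2$. By Hölder's inequality, $\mathrm E|e_3(V)|$ is then of exact order $\|e_3\|_2=\binom N3^{1/2}$. Since $\binom n3/\binom N3^{1/2}$ is bounded away from zero and infinity, the two-sided bound follows.

Finally, $6e_3=s_1^3-3s_1s_2+2s_3$, where $s_j:=\sum_i\phi_1(V_i)^j$. Thus $6N^{-3/2}e_3(V)$, which is bounded in $L^2$, converges in law to $Z_0^3-3Z_0$ for a standard normal $Z_0$. The limit follows from
$$N^{3/2}\binom n3\Big/\binom N3\to2^{3/2},\qquad \mathrm E|Z_0^3-3Z_0|=\frac{2(1+4e^{-3/2})}{\sqrt{2\pi}}.\qquad\square$$

### A.3 Proof of Theorem 2.2

We need two estimates for $A$: a crude one with very high moments, and a precise one with moments of order $t_0$.

Write $Y'=\rho Y+\delta w$, where $\delta:=\sqrt{1-\rho^2}$ and $w$ is a unit vector orthogonal to $Y$. By (A.1), when bounding a norm of order at least $L$, we may take $Y'$ uniform at the cost of a factor $e$. Then $\rho$ has density $\mu$, and given $(Y,\rho)$ the vector $w$ is uniform on a copy of $\mathbb S^{d-1}$.

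For $u\in J_Y$, the function
$$g(x):=f\big(uY+\sqrt{1-u^2}\,x\big)/M_uf(Y)$$
is a continuous density on this sphere, bounded by $2e^L$. Conditioning on $X_1^\top Y=u$ gives
$$\frac{p_{Y,Y'}(u,v)}{q_Y(u)}=\frac{\mu_{d-1}(\tilde v)\,M_{\tilde v}g(w)}{\delta\sqrt{1-u^2}},\qquad \tilde v:=\frac{v-\rho u}{\delta\sqrt{1-u^2}},\tag{A.12}$$
with value zero if $|\tilde v|\ge1$.

*The crude estimate.* Let $s:=2\lceil d/4\rceil$. Under $\mu$, we have $\mathrm E\delta^{-s}\le2c_d\le2\sqrt d$. By Lemma B.3(*ii*), the product of (A.12) and $1_{J_Y}(u)$ has norm at most $C\sqrt d$ in $L^s(\mathrm P)$. Now $A(u,v)$ is the geometric mean of this product and of its counterpart with $(Y,u)$ and $(Y',v)$ exchanged. Therefore $\|A(u,v)\|_{\mathrm P,s}\le C\sqrt d$.

Let $Z:=1+\operatorname{tr}A_r+\|A\|_{\mathrm{HS}}^2$, where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm. As $A$ is a contraction, $Z$ bounds every $\operatorname{tr}A_r^j$. By Minkowski's inequality, uniformly in $r$,
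$$\|Z\|_{\mathrm P,d/4}\le1+C\sqrt d\,|J|+Cd|J|^2\le CL.\tag{A.13}$$

*The precise estimate.* Let $\Omega:=\{|\rho|\le2d^{-3/8}\}$. By (B.3), $\mathrm P(\Omega^c)\le2e^{L-2t_0}$. Let $A^0(u,v):=\sqrt{\mu(u)\mu(v)}\,1_{J^2}(u,v)$, a kernel of rank one. For $u,v\in J$, (A.12) gives
$$\frac{A(u,v)}{A^0(u,v)}=\frac{\mu_{d-1}(\tilde v)}{\delta\sqrt{1-u^2}\,\mu(v)}\;M_{\tilde v}g(w)\,\sqrt{\frac{M_uf(Y)}{M_vf(Y')}}\;1_{J_Y}(u)1_{J_{Y'}}(v).$$
On $\Omega$, we have $|\tilde v-v|\le Cd^{-2/5-3/8}$, so $d|\tilde v^2-v^2|\le Cd^{-7/40}$. Since $c_{d-1}/c_d=1+O(1/d)$, the first factor is $1+O(d^{-7/40})$. Hence, on $\Omega$,
$$\Big|\frac{A(u,v)}{A^0(u,v)}-1\Big|\le C\Big(d^{-7/40}+1_{J_Y}(u)|M_{\tilde v}g(w)-1|+|M_uf(Y)-1|+|M_vf(Y')-1|\Big).$$
This includes the case in which an indicator vanishes, because one of the last two terms then exceeds $1/2$. By Lemma B.2(*ii*), applied given $(Y,\rho)$, and by (A.4), the right side times $1_\Omega$ has norm at most $Cd^{-7/40}$ in $L^{t_0}(\mathrm P)$.

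Put $\zeta:=\|A-A^0\|_{\mathrm{HS}}+|\operatorname{tr}(A_r-A_r^0)|$. As $\|A^0\|_{\mathrm{HS}}\le1$ and $\operatorname{tr}A^0_r\le1$, Minkowski's inequality gives $\|\zeta1_\Omega\|_{\mathrm P,t_0}\le Cd^{-7/40}$. By Markov's inequality, the event $B:=\Omega^c\cup\{\zeta>\eta\}$ has probability at most $e^{-t_0}$.

*Conclusion.* By (A.8) and (A.13),
$$\mathrm E[1_B\Sigma_r]\le\exp(-d^{1/4}+Cd^{1/5}\log d)\le\eta.$$
Outside $B$, we have $\operatorname{tr}A_r\le1+\eta$. The largest singular value of $A_r$ is at most one, and the squares of the others sum to at most $\eta^2$, because $A^0_r$ has rank one. Thus $\operatorname{tr}A_r^j\le1+\eta^j$ for all $j\ge1$, and (B.6) gives $\Sigma_r\le1/(1-\eta)$. By (A.6) and (A.7),
$$\mathrm E\|\tilde\ell-1\|_2^2\le C\eta.$$

The one-dimensional marginal of $\ell-1$ is $m^{-1}\sum_{i\le m}\xi(X_i,\cdot)$, an average of independent centered functions. By (A.5), its expected squared norm is at most $C\varepsilon^2/m$. Lemma B.4 and (A.2) now give
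$$\Delta_{n,d}(f)\le C\sum_{m<n}\big(\varepsilon\sqrt{\theta_m}+\theta_m\sqrt\eta+d^{-19}\big)\le C\big(d^{-1/10}+d^{-1/24}\log d\big)\le Cd^{-1/25}.\qquad\square$$

### A.4 Proof of Theorem 2.3

The Gram matrix of the sample is singular. On the other hand, the determinant of a symmetric matrix with unit diagonal is a nonzero polynomial in the remaining entries. So, almost surely, no arrangement of $N$ independent variables with a density gives a singular matrix. Hence $\Delta_{n,d}(f)=1$.

For the reconstruction we use descent on the dimension, a device from rigidity theory; see Gortler, Theran and Thurston (2019). For a permutation $\sigma$ of the $N$ pairs, let $G^\sigma$ be obtained by rearranging the off-diagonal entries of $G$ accordingly. Call $\sigma$ *$r$-preserving* if $\operatorname{rank}G^\sigma\le r$ for every Gram matrix $G$ of $n$ unit vectors in $\mathbb R^r$.

The minors of $G^\sigma$ are real analytic on the connected manifold $(\mathbb S^d)^n$. Therefore, if $\sigma$ is not $(d+1)$-preserving, the sample Gram matrix satisfies $\operatorname{rank}G^\sigma>d+1$ almost surely. It remains to show that a $(d+1)$-preserving $\sigma$ comes from a relabeling of the points.

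We claim that, for $2\le r<n$, an $r$-preserving $\sigma$ is $(r-1)$-preserving. Otherwise, some Gram matrix $G$ of rank at most $r-1$ has $\operatorname{rank}G^\sigma=r$. Choose $b\ne0$ in the kernel of $G^\sigma$. For $a\in\mathbb R^n$ and $t\ge0$, the entries
$$G(t)_{ij}:=\frac{G_{ij}+ta_ia_j}{\sqrt{(1+ta_i^2)(1+ta_j^2)}}$$
form a Gram matrix of unit vectors with rank at most $r$. The quadratic form $G(t)^\sigma$, restricted to $\operatorname{range}(G^\sigma)\oplus\mathbb Rb$, thus has determinant zero. Differentiating at $t=0$ gives $b^\top G'(0)^\sigma b=0$.

Take $a$ supported on $\{i,j\}$, with $(a_i,a_j)=(1,1)$ and then $(1,-1)$. The two derivatives differ only at the pair $\{i,j\}$. Subtracting, and varying the pair, gives $b_kb_l=0$ for all $k\ne l$. So $b$ has exactly one nonzero coordinate. This contradicts $G^\sigma b=0$, since $G^\sigma$ has unit diagonal, and proves the claim.

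It follows that $\sigma$ is $1$-preserving. The symmetric matrices of rank one with unit diagonal are the $xx^\top$ with $x\in\{-1,1\}^n$. If $x$ has $k$ negative coordinates, then $k(n-k)$ pairs carry the entry $-1$, and this number equals $n-1$ only for $k\in\{1,n-1\}$. Hence $\sigma$ permutes the stars $\{\{i,j\}:j\ne i\}$, $i\le n$. Every pair is the intersection of two stars, so $\sigma$ is induced by a permutation of the points. $\square$

### A.5 Proof of Proposition 2.4

Discard the null cells and replace each inner product by the index of its cell. Inequality (A.2) and Lemma B.4 apply to these discrete variables for every $n$. The computation preceding (A.7), now with no truncation or limit, gives
$$\mathrm E\|\ell\|_2^2=\mathrm E\Big[\frac1{m!}\sum_\pi\prod_{\mathfrak c}\operatorname{tr}\hat A^{|\mathfrak c|}\Big].$$
Here $\hat A$ is the compression of $\bar A$ to the span of the functions $\sqrt\mu\,1_I$, with $I$ a cell.

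The eigenvalues of $\hat A$ are $1$ and $a_1,\ldots,a_{K-1}\in[-1,1]$, with $\sum_i|a_i|\le\sum_{k\ge1}|R_k(\rho)|$. Also $\mathrm E\sum_ia_i=0$, because $\sum_ia_i$ is a combination of the $R_k(\rho)$, $k\ge1$, with nonrandom summable weights.

By (B.6) and (A.9), the expression in brackets equals $1+\sum_ia_i+O(\beta^2)$ if $|\rho|\le\rho_0$, and it never exceeds $n^K$. Hence
$$\mathrm E\|\ell-1\|_2^2\le C/d+2n^K\,\mathrm P(|\rho|>\rho_0)\le C/d,$$
provided that the constant $c$ in the statement is small enough. Lemma B.4 and (A.2) give the bound $Cd^{-1/2}\sum_m\theta_m\le Cd^{-1/2}\log n$. $\square$

### A.6 Proof of Theorem 3.1

By (B.2), $q/\mu=1+N^{-1/2}h$, where $h:=\sum_{k\ge1}\tau_k\phi_k$. The sequence $d_k$ is increasing and satisfies $d_k\ge(d/k)^k$. Lemma B.2(*i*) thus gives $\|f_k\|_2^4/d_k\le(CL^2/d)^k$ for $k\le L$. The terms with $k>L$ sum to at most $e^{2L}/d_{\lceil L\rceil}$. Therefore
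$$\|q/\mu\|_{L^2(\mu)}\le C,\qquad \sum_{k\ge4}\tau_k^2\le CN(L^2/d)^4\le Cd^{-2/5}.\tag{A.14}$$

When $\tau>0$, let $T^*:=\sum_{k\le3}\tau_kT_k/\tau$. By (B.1), $\phi_1,\phi_2,\phi_3$ are bounded in $L^4(\mu)$. Theorem 2.1 and Lyapunov's theorem show that $T^*$ is asymptotically standard normal under the null.

Suppose that $\tau_*<\infty$. Then $n\|\mathrm EX_1\|^2=O(d^{-1/2})$. By Theorems 2.1 and 2.2, we may replace the inner products by independent variables $V_1,\ldots,V_N$ under both hypotheses. By (A.14), $h^2$ is uniformly integrable under $\mu$ and $\|h\|_{L^2(\mu)}\to\tau_*$. A Taylor expansion gives, under the null,
$$\sum_{i\le N}\log\frac{q(V_i)}{\mu(V_i)}=N^{-1/2}\sum_{i\le N}\sum_{k\le3}\tau_k\phi_k(V_i)-\frac{\tau_*^2}2+o_{\mathrm P}(1).$$
Both assertions follow from the Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998).

Suppose that $\tau_*=\infty$. We have $\mathrm E[\phi_k(X_1^\top X_2)\mid X_1]=f_k(X_1)/\sqrt{d_k}$. By (A.1) and (B.1), $\mathrm E[f_k(X_1)^2]\le e^2L^k\|f_k\|_2^2$. For $k\le3$, the variance formula for $U$-statistics and (A.14) yield
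$$\operatorname{Var}[T_k]\le\int\phi_k^2q+\frac{2n}{d_k}\mathrm E[f_k(X_1)^2]\le C+\frac{C\tau_kL^k}{\sqrt{d_k}}\le C(1+\tau_k).$$
Hence $T^*$ has mean $\tau$ and variance at most $C(1+\tau)$, and it tends to infinity in probability. $\square$

### A.7 Proof of Corollary 3.2

Fix a large constant $a$. Let $Z$ have mass $1/(4a^2)$ spread uniformly on each of $[a,a+1]$ and $[-a-1,-a]$. Spread the remaining mass uniformly on a centered interval, chosen so that $\mathrm EZ^2=1$. Fix $x_0\in\mathbb S^d$, and let $X$ be rotationally symmetric about $x_0$, with $\sqrt{d+1}\,X^\top x_0$ distributed as $Z$.

Under uniformity, the density of this rescaled coordinate converges locally uniformly to the normal density. So the density of $X$ is bounded uniformly in large $d$. It is even, and $\mathrm E[XX^\top]=I_{d+1}/(d+1)$. Thus $\tau=0$, and (*i*) follows from Theorem 3.1.

For (*ii*), let $k:=\lfloor n/(5a^2)\rfloor$ and reject if $\|\sum_{i\in S}X_i\|^2>1.1k$ for some set $S$ of size $k$. By Theorem 2.3, this test is Sobolev-based when $n=d+2$.

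Under the null, apply (B.3) to $\sum_{i\in S}X_i$ and integrate over a Gaussian vector $b$. This gives
$$\mathrm E\exp\Big(\frac{t(d+1)}{2k}\Big\|\sum_{i\in S}X_i\Big\|^2\Big)\le(1-t)^{-(d+1)/2},\qquad0<t<1.$$
With $t=1/11$, a given $S$ causes rejection with probability at most $e^{-d/500}$. For large $a$, we have $\binom nk\le e^{n/1000}$, so the size tends to zero.

Under the alternative, with probability tending to one, at least $k$ observations have $Z_i\ge a$. Sum the first $k$ of them. The squared component along $x_0$ is at least $k^2a^2/(d+1)=(1/5+o(1))k$. Given the $Z_i$, the squared norm of the orthogonal component has mean $(1+o(1))k$ and variance at most $2k^2/d$. The power therefore tends to one. $\square$

## Appendix B. Required results

We first list the classical facts used above. A spherical harmonic $h$ of degree $k$, on a sphere of any dimension, satisfies (Beckner, 1992)
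$$\|h\|_t\le(t-1)^{k/2}\|h\|_2,\qquad t\ge2.\tag{B.1}$$
Let $w$ be uniform on $\mathbb S^D$, and let $R_k$ and $\phi_k$ refer to that dimension. The Funk–Hecke and addition formulas (Dai and Xu, 2013) give
$$M_ug=\sum_kR_k(u)g_k,\qquad \mathrm E[\phi_k(w^\top y)\phi_l(w^\top y')]=1_{\{k=l\}}R_k(y^\top y').\tag{B.2}$$
For $b\in\mathbb R^{D+1}$, $y\in\mathbb S^D$ and $x>0$,
$$\mathrm Ee^{b^\top w}\le e^{\|b\|^2/(2D+2)},\qquad \mathrm P(|w^\top y|>x)\le2e^{-Dx^2/2}.\tag{B.3}$$
Let $x_1,\ldots,x_j$ be linearly independent unit vectors with Gram matrix $G$, and put $\mathrm{Vol}_j:=\sqrt{\det G}$. If $j\le D$, the vector $(x_i^\top w)_{i\le j}$ has density
$$b_j\,\mathrm{Vol}_j^{-1}(1-u^\top G^{-1}u)^{(D-j-1)/2},\qquad b_j:=\frac{\Gamma((D+1)/2)}{\pi^{j/2}\Gamma((D+1-j)/2)}\le D^{j/2},\tag{B.4}$$
on the set $u^\top G^{-1}u<1$.

Finally, for $x\ge1$ and an absolutely summable sequence $(a_k)$, the cycle index identities for permutations of $m$ elements (Macdonald, 1995, Section I.2) read
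$$\frac1{m!}\sum_\pi x^{\kappa(\pi)}=\binom{x+m-1}m\le(em)^x,\tag{B.5}$$
$$\frac1{m!}\sum_\pi\prod_{\mathfrak c}\sum_ka_k^{|\mathfrak c|}=\sum_{k_1\le\cdots\le k_m}a_{k_1}\cdots a_{k_m}.\tag{B.6}$$

In Lemmas B.1–B.3, $d$ is large and $D\in\{d-1,d\}$.

**Lemma B.1.** *For $|u|<1$, $k\ge1$ and $0\le j\le4$,*
$$\sup_{l\ge k}|R_l(u)|\le(u^2+k/D)^{k/2},\qquad \sum_{l\ge j}|R_l(u)|\le\frac{C(|u|+D^{-1/2})^j}{1-u^2}.$$

*Proof.* Laplace's integral formula states that $R_l(u)=\mathrm E(u+\mathrm i\sqrt{1-u^2}\,V)^l$, where $V$ has density $\mu_{D-1}$. Hence $|R_l(u)|\le\mathrm E\omega^l$, where
$$\omega^2:=u^2+(1-u^2)V^2\le\min(1,u^2+V^2).$$
By (B.1), $\|V\|_{\mathrm P,k}^2\le k/D$. The first bound follows from Minkowski's inequality for $k\ge2$, and from Jensen's inequality for $k=1$.

For the second, the sum is at most $\mathrm E[\omega^j/(1-\omega)]$, and $1-\omega\ge(1-u^2)(1-V^2)/2$. Apply the Cauchy–Schwarz inequality and $\mathrm E(1-V^2)^{-2}\le C$. $\square$

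**Lemma B.2.** *Let $g\le2e^\Lambda$ be a density on $\mathbb S^D$, with $\Lambda\ge0$.*

(*i*) *For $k\ge1$, $\|g_k\|_2\le2\{e^2(1+\Lambda/k)\}^{k/2}$.*

(*ii*) *If $\Lambda=L$, $2\le t\le t_0$, $|u|\le3d^{-2/5}$ and $j\in\{1,2\}$, then*
$$\Big\|M_ug-\sum_{k<j}R_k(u)g_k\Big\|_t\le C\gamma^j,\qquad\gamma^2:=tL(u^2+1/d)\le Cd^{-7/20}.$$

*Proof.* (*i*) Let $r:=2+\Lambda/k$. By Hölder's inequality and (B.1),
$$\|g_k\|_2^2\le\|g\|_{r/(r-1)}\|g_k\|_r\le\|g\|_\infty^{1/r}(r-1)^{k/2}\|g_k\|_2,$$
and $\|g\|_\infty^{1/r}\le2e^k$.

(*ii*) Let $k_0:=\lceil4tL\rceil$, so that $tk_0/d\le5d^{-3/10}$. By (*i*), (B.1) and Lemma B.1,
$$\|R_k(u)g_k\|_{2t}\le2(C\gamma^2+Ctk/d)^{k/2}.$$
This is at most $2(C\gamma)^k$ for $1\le k\le L$, and at most $2d^{-k/8}$ for $L<k\le k_0$. As $\gamma^2\ge1/d$, the terms with $j\le k\le k_0$ sum to at most $C\gamma^j$.

The remainder $h:=M_ug-\sum_{k\le k_0}R_k(u)g_k$ satisfies $\|h\|_{2t}\le3e^L$. By (B.2) and Lemma B.1, it also satisfies $\|h\|_2\le2e^{L-k_0}$. Thus
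$$\|h\|_t^t\le\|h\|_2\|h\|_{2t-2}^{t-1}\le e^{-k_0}(3e^L)^t,$$
and $\|h\|_t\le3e^{-3L}\le\gamma^2$. $\square$

The second part of the next lemma is a Busemann-type estimate. See Dann, Paouris and Pivovarov (2016) for related bounds on marginal densities.

**Lemma B.3.** *Let $g\le2e^L$ be a continuous density on $\mathbb S^D$, and let $x_1,x_2,\ldots$ be independent with density $g$.*

(*i*) *If $a\in\{1/2,1\}$ and $j\le D+2-2a$, then $\mathrm E[\mathrm{Vol}_j^{-a}]\le C^d$.*

(*ii*) *If $s=2\lceil d/4\rceil$ and $|v|<1$, then $\|\mu_D(v)M_vg\|_s\le C\sqrt d$.*

*Proof.* (*i*) Let $h(x)$ be the distance from $x$ to a fixed subspace of codimension $k\ge2a$. A $\chi_k$ variable is distributed as the product of $h(w)$ and an independent $\chi_{D+1}$ variable. By Jensen's inequality,
$$\mathrm E[h(w)^{-k/2}]\le(D+1)^{k/4}\,2^{-k/4}\,\frac{\Gamma(k/4)}{\Gamma(k/2)}\le(Cd/k)^{k/4}.$$
Therefore $\mathrm E[h(x_1)^{-a}]\le(2e^L)^{2a/k}(Cd/k)^{a/2}$.

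Now $\mathrm{Vol}_j$ is the product, over $2\le i\le j$, of the distances from $x_i$ to the span of its predecessors. That span has codimension $D+2-i\ge2a$. Successive conditioning gives
$$\mathrm E[\mathrm{Vol}_j^{-a}]\le e^{CL\log d}\{(Cd)^D/D!\}^{1/2}\le C^d.$$

(*ii*) Given $w$, the density of $x_1^\top w$ is $v\mapsto\mu_D(v)M_vg(w)$, which is continuous. Since $s\le D-1$, (B.4) and (*i*) give, for every interval $I$,
$$|I|^{-s}\,\mathrm E\big[\mathrm P(x_1^\top w\in I\mid w)^s\big]=|I|^{-s}\,\mathrm P(x_i^\top w\in I\text{ for all }i\le s)\le d^{s/2}C^d.$$
Shrink $I$ to $\{v\}$, apply Fatou's lemma, and use $s\ge d/2$. $\square$

**Lemma B.4.** *Let $g=g'+g''$ have mean zero under $q^{\otimes m}$, where $g'\in L^2$ and $g''\in L^1$ are symmetric. Let $g^{(1)}$ be obtained by integrating out all variables of $g$ but one. Then*
$$\|\mathcal Dg\|_1\le\sqrt{m\theta_m}\,\|g^{(1)}\|_2+\theta_m\|g'\|_2+2m\|g''\|_1.$$

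*Proof.* Let $\Pi$ be the projection onto the Hoeffding components of orders zero and one. Its norm on $L^1$ is at most $2m-1$. Write
$$g=\Pi g+(g'-\Pi g')+(g''-\Pi g'').$$
First, $\mathcal D\Pi g=\theta_m\sum_{i\le N_m}g^{(1)}(u_i)$, whose $L^2$ norm is $\sqrt{m\theta_m}\,\|g^{(1)}\|_2$.

Second, consider a symmetric component $\sum_{|S|=j}h(u_S)$ of order $j$, with $h$ completely degenerate. The operator $\mathcal D$ maps it to $\binom mj/\binom{N_m}j$ times the same sum over the $j$-subsets of $\{1,\ldots,N_m\}$. This multiplies its squared norm by $\binom mj/\binom{N_m}j\le\theta_m^j$. Different orders remain orthogonal, so $\|\mathcal D(g'-\Pi g')\|_2\le\theta_m\|g'\|_2$.

Third, $\mathcal D$ is a contraction on $L^1$, so the last term contributes at most $2m\|g''\|_1$. $\square$

## References

Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci. USA* 89, 4816–4819.

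Beran, R. J. (1968). Testing for uniformity on a compact homogeneous space. *J. Appl. Probab.* 5, 177–195.

Boutin, M. and Kemper, G. (2004). On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.* 32, 709–735.

Brennan, M., Bresler, G. and Huang, B. (2021). De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 503–532.

Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* 2018, 588–606.

Cai, T., Fan, J. and Jiang, T. (2013). Distributions of angles in random packing on spheres. *J. Mach. Learn. Res.* 14, 1837–1864.

Cutting, C., Paindaveine, D. and Verdebout, T. (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. *Ann. Statist.* 45, 1024–1058.

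Cutting, C., Paindaveine, D. and Verdebout, T. (2022). Testing uniformity on high-dimensional spheres: the non-null behaviour of the Bingham test. *Ann. Inst. Henri Poincaré Probab. Stat.* 58, 567–602.

Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.

Dann, S., Paouris, G. and Pivovarov, P. (2016). Bounding marginal densities via affine isoperimetry. *Proc. Lond. Math. Soc.* 113, 140–162.

Ebner, B., García-Portugués, E. and Verdebout, T. (2025). High-dimensional Sobolev tests on hyperspheres. arXiv:2501.10898.

Giné, E. (1975). Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. *Ann. Statist.* 3, 1243–1266.

Gortler, S. J., Theran, L. and Thurston, D. P. (2019). Generic unlabeled global rigidity. *Forum Math. Sigma* 7, e21.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

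Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* 28, 804–847.

Jiang, T. and Pham, T. (2025a). Asymptotic analysis of high-dimensional uniformity tests under heavy-tailed alternatives. arXiv:2506.00393.

Jiang, T. and Pham, T. (2025b). Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444.

Jupp, P. E. (2008). Data-driven Sobolev tests of uniformity on compact Riemannian manifolds. *Ann. Statist.* 36, 1246–1260.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proc. 43rd ACM STOC*, 31–40.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press.

Mao, C. and Wee, T. L. H. (2026). Optimal detection of geometry in random graphs and kernel matrices at critical thresholds. arXiv:2610.15272.

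O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Paindaveine, D. and Verdebout, T. (2016). On high-dimensional sign tests. *Bernoulli* 22, 1745–1769.

Pham, T. (2026). Exact detection threshold of the packing test. arXiv:2608.00445.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
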